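# A short regret proof for distributed online randomised block-coordinate Frank–Wolfe learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li et al. state that a distributed randomised block-coordinate Frank–Wolfe algorithm has regret $O(\sqrt T)$ for convex Lipschitz losses when the best fixed decision lies in the interior of the constraint set. The statement is false for the algorithm as published, whose regret can be linear. We correct the step size and the aggregating step, and prove the claimed rate under the same assumptions. Each agent still uses one linear optimisation and a random subset of subgradient coordinates per iteration. The proof expands two squared distances and sums over time. The same calculation gives regret $O(\log T)$ for strongly convex losses.

## 1 Introduction

Learning, estimation and resource allocation over a network often require agents to make decisions while their private losses change. If the decisions are constrained and high-dimensional, both projections and full gradients are expensive. The Frank–Wolfe method avoids the first cost, and coordinate sampling reduces the second.

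Li et al. [1] combined these techniques in the distributed online randomised block-coordinate Frank–Wolfe (DORBCFW) algorithm, following [2, 3]. Their main result, [1, Theorem 2], asserts regret $O(\sqrt T)$ for convex, possibly non-smooth losses with an interior optimum. Its proof passes through a consensus estimate, a gradient-tracking estimate, an induction on the optimality gap and a reduction to quadratic surrogates. As Section 6 shows, the theorem cannot be proved without changing the algorithm.

Interior optima have been used to accelerate Frank–Wolfe methods for fixed or stochastic smooth objectives [4–6]. For adversarial losses and unrestricted comparators, online Frank–Wolfe has regret $O(T^{3/4})$ [7], which is the best dimension-free rate with one linear optimisation per round [8–10]. These lower bounds do not keep the comparator at a fixed distance from the boundary. The simplest related analysis that we know is the potential proof of Weibel et al. [11]. It gives the rate $T^{3/4}$ for one agent with full gradients, using an auxiliary sequence of regularised leaders and a one-step inequality found by semidefinite programming. We know of no earlier valid proof of the guarantee sought in [1].

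Our contributions are as follows:

- We prove regret $O(\sqrt T)$ for a corrected DORBCFW algorithm, with non-smooth losses and unequal sampling probabilities. The proof needs no gradient-tracking estimate, sequence of leaders or induction on an optimality gap.
- We obtain regret $O(\log T)$ for strongly convex losses, which is stronger than the rate announced for that case in [1].
- We show that both the step size and the aggregating step of [1] must be changed.

Several ingredients are borrowed. The inequality for an interior point is classical [4, 5]. The summation is that of online gradient descent [12, 13], and the treatment of the network is standard [14]. Pairing a feasible iterate with a possibly infeasible auxiliary point appears in Garber and Kretzu [15] and Asgari and Neely [16]. Our contribution is the combination of the update (5) with the potential (7).

Section 2 fixes notation and Section 3 gives the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 contains the counterexamples, and Section 7 concludes.

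## 2 Preliminaries

### 2.1 Notations

The set $\mathcal M\subset\mathbb R^d$ is compact and convex, with diameter $D$ in the Euclidean norm $\|\cdot\|$. For a family $y=(y_1,\dots,y_n)$ of vectors or scalars, its mean and disagreement are

$$\bar y=\operatorname{avg}_i y_i=\frac1n\sum_{i=1}^n y_i,\qquad \delta(y)=\big(\operatorname{avg}_i\|y_i-\bar y\|^2\big)^{1/2}.$$

The function $\delta$ is a seminorm, and $\delta(y)\le\max_i\|y_i\|$.

### 2.2 Graph

The $n$ agents are the vertices of a graph. They communicate through a doubly stochastic matrix $B=[b_{ij}]$, where $b_{ij}=0$ for distinct non-adjacent agents. We write $(By)_i=\sum_j b_{ij}y_j$.

### 2.3 Regret

Let $x_i(t)$ be the decision and $f_{t,i}$ the loss of agent $i$ at time $t$. As in [1], regret is measured at the mean decision:

$$R_T=\mathbb E\sum_{t=1}^T\operatorname{avg}_i\big[f_{t,i}(\bar x(t))-f_{t,i}(x^*)\big].\tag{1}$$

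Here $x^*$ is a fixed comparator, such as the best decision for a given loss sequence. Remark 1 treats random comparators.

### 2.4 Definitions

For $\mu\ge0$, a convex function $f$ is $\mu$-strongly convex if

$$f(z)-f(x)\le\langle g,z-x\rangle-\frac\mu2\|z-x\|^2\tag{2}$$

for all $x,z\in\mathcal M$ and all subgradients $g$ at $z$. Every convex function satisfies (2) with $\mu=0$.

## 3 Problem description and algorithm design

In each round the agents choose their decisions, after which an adversary chooses the losses. The aim is to keep (1) small using only communication between neighbours.

**Algorithm 1 (corrected DORBCFW).** Choose any $x_i(1)\in\mathcal M$ and set $G_i(1)=0$. In round $t$, with step size $\gamma_t\in(0,1/2]$ and scale $\sigma_i(t)>0$, agent $i$ performs three steps.

*Consensus step:*

$$z_i(t)=\sum_jb_{ij}x_j(t),\qquad h_i(t)=\sum_jb_{ij}G_j(t).\tag{3}$$

*Frank–Wolfe step:*

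$$u_i(t)\in\arg\min_{u\in\mathcal M}\langle h_i(t),u\rangle,\qquad x_i(t+1)=z_i(t)+\gamma_t\big(u_i(t)-z_i(t)\big).\tag{4}$$

*Aggregating step:*

$$G_i(t+1)=(1-\gamma_t)h_i(t)+\gamma_t\Big[\hat e_i(t)+2\big(u_i(t)-z_i(t)\big)\Big],\qquad \hat e_i(t)=\frac{W_i(t)g_i(t)}{p_i\,\sigma_i(t)}.\tag{5}$$

Here $g_i(t)$ is a subgradient of $f_{t,i}$ at $z_i(t)$, and $W_i(t)$ is a diagonal matrix of Bernoulli variables with mean $p_i$. Only the selected coordinates of $g_i(t)$ are computed.

The update (5) is related to the surrogates in [1, (64)]. For one agent and a constant scale $\sigma$, the vector $\sigma G(t)$ is the gradient at $x(t)$ of a running average of the functions

$$x\mapsto\langle W(\tau)g(\tau)/p_1,\,x\rangle+\sigma\|x-x(\tau)\|^2,\qquad \tau<t.$$

The average starts from $\sigma\|x-x(1)\|^2$, and each new function enters with weight $\gamma_\tau$. The analysis in [1] uses uniform weights, takes $\sigma=L/D$ and does not divide by the sampling probability. This interpretation is not needed in the proofs.

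## 4 Assumptions and results

Each of the following assumptions is part of the setting of [1, Theorem 2].

**Assumption 1:** There is $\lambda\in[0,1)$ such that $\delta(By)\le\lambda\delta(y)$ for all $y$. This is the mixing condition [1, (16)].

**Assumption 2:** Given the history, including the losses and subgradients of round $t$, each diagonal entry of $W_i(t)$ equals $1$ with probability $p_i>0$. We write $\mathbb E_t$ for the corresponding conditional expectation and put $p=\min_ip_i$.

**Assumption 3:** The closed ball of radius $\eta>0$ about $x^*$ lies in $\mathcal M$.

**Assumption 4:** The losses are convex and $L$-Lipschitz, with $\|g_i(t)\|\le L$.

Unlike [1], we do not require the minimisers of the partial sums of the losses to be interior.

**Theorem 1:** Let Assumptions 1–4 hold, take $\sigma_i(t)=L/\eta$, and put

$$C=L\left(\frac{7D^2}{\eta}+\frac{4\eta}{p}+\frac{2\lambda D}{1-\lambda}\right).$$

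(i) If $\gamma_t=1/\sqrt{t+4}$, then $R_T\le C\sqrt T$ for every $T\ge1$.

(ii) Suppose the losses are $\mu$-strongly convex with $\mu>0$. If $\gamma_t=1/(2+\rho t)$, where $\rho=\min\{1/2,\mu\eta/(3L)\}$, then $R_T\le C\big(1+\rho^{-1}\ln(1+T)\big)$ for every $T\ge1$.

Part (i) is the corrected form of [1, Theorem 2], with a different explicit constant. Its tuning uses a lower bound $\eta$ on the distance from $x^*$ to the boundary. The next result attains the same rate without this knowledge. It uses only $T$, $L$ and $D$, as do the algorithm and surrogates of [1].

**Theorem 2:** Let Assumptions 1–4 hold. Take $\gamma_t=\gamma=1/(2\sqrt T)$ and

$$\sigma_i(0)=\frac LD,\qquad \sigma_i(t)=\sum_jb_{ij}\sigma_j(t-1)+\frac{\gamma L}{D^2}\|h_i(t)\|.\tag{6}$$

Then $R_T\le C'LD^2\sqrt T/\eta$, where $C'$ depends only on $p$ and $\lambda$.

## 5 Performance analysis

Put

$$X_i(t)=z_i(t)-x^*,\qquad e_i(t)=\frac{g_i(t)}{\sigma_i(t)},\qquad \Gamma=\sum_{t=1}^T\gamma_t.$$

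We omit $t$ where it is clear. Assumption 2 gives $\mathbb E_t\hat e_i=e_i$ and $\mathbb E_t\|\hat e_i\|^2\le\|e_i\|^2/p$. Our potential is

$$\varphi(x,G)=\|x-x^*\|^2+\|x-G-x^*\|^2,\qquad \Phi_t=\operatorname{avg}_i\varphi\big(x_i(t),G_i(t)\big).\tag{7}$$

Since $\varphi$ is convex and $B$ is doubly stochastic, the consensus step cannot increase it:

$$\operatorname{avg}_i\varphi\big(z_i(t),h_i(t)\big)\le\Phi_t.\tag{8}$$

The first lemma handles the other two steps.

**Lemma 1:** Fix an agent and a round, drop their indices, and let $x^+,G^+$ be the outputs of (4) and (5). Then

$$2\langle e,X\rangle+2(\eta-\|e\|)\|h\|+\|h\|^2\le\frac{\varphi(z,h)-\mathbb E_t\varphi(x^+,G^+)}{\gamma}+\gamma\Big(5D^2+\frac{4\|e\|^2}{p}\Big).\tag{9}$$

*Proof:* With $v=u-z$, the updates give

$$x^+-x^*=X+\gamma v,\qquad x^+-G^+-x^*=X-h+\gamma(h-v-\hat e).$$

When we expand the two squares, the terms $\langle X,v\rangle$ cancel. Since $X+v=u-x^*$, we obtain

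$$\frac{\varphi(x^+,G^+)-\varphi(z,h)}{\gamma}=2\langle h,u-x^*\rangle+2\langle\hat e,h-X\rangle-2\|h\|^2+\gamma\big(\|v\|^2+\|h-v-\hat e\|^2\big).\tag{10}$$

The point $u$ minimises $\langle h,\cdot\rangle$ over a set containing the ball of radius $\eta$ about $x^*$. Hence the first term on the right is at most $-2\eta\|h\|$. The second has conditional mean at most $2\|e\|\|h\|-2\langle e,X\rangle$. For the last, use $\|v\|\le D$, $\gamma\le1/2$ and

$$\|h-v-\hat e\|^2\le2\|h\|^2+4\|v\|^2+4\|\hat e\|^2$$

to bound it by $\|h\|^2+\gamma(5D^2+4\|\hat e\|^2)$. Taking $\mathbb E_t$ proves (9). □

The second lemma is the usual consensus estimate.

**Lemma 2:** If $\|y_i(t+1)-(By(t))_i\|\le c_t$ for all $i$ and $t$, then

$$\sum_{t=1}^T\delta(y(t))\le\frac{\delta(y(1))+\sum_{t=1}^Tc_t}{1-\lambda}.$$

*Proof:* Sum $\delta(y(t+1))\le\lambda\delta(y(t))+c_t$ over $t<T$ and rearrange. □

Apply Lemma 2 to $x(t)$, with $c_t=\gamma_tD$ and $\delta(x(1))\le D$. Replacing $\bar x(t)$ by $z_i(t)$ in (1) costs at most $L\delta(z(t))\le L\lambda\delta(x(t))$ in round $t$. Therefore (2) gives

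$$R_T\le\mathbb E\sum_{t=1}^T\operatorname{avg}_i\Big[\langle g_i,X_i\rangle-\frac\mu2\|X_i\|^2\Big]+\frac{\lambda LD(1+\Gamma)}{1-\lambda}.\tag{11}$$

**Proof of Theorem 1:** Put $K=5D^2+4\eta^2/p$ and $\rho_t=1/\gamma_t-1/\gamma_{t-1}$. Both step-size rules have $\gamma_0=1/2$ and $0\le\rho_t\le1/2$. Since $\varphi(z,h)\le3\|X\|^2+2\|h\|^2$,

$$\frac{\varphi(z,h)}{\gamma_t}\le\frac{\varphi(z,h)}{\gamma_{t-1}}+3\rho_t\|X\|^2+\|h\|^2.$$

Insert this in (9), where $\|h\|^2$ cancels. The term $2(\eta-\|e\|)\|h\|$ can be dropped, because $e=\eta g/L$ has norm at most $\eta$. Averaging over the agents and using (8), we get

$$\frac{2\eta}{L}\operatorname{avg}_i\langle g_i,X_i\rangle\le\frac{\Phi_t}{\gamma_{t-1}}-\frac{\mathbb E_t\Phi_{t+1}}{\gamma_t}+3\rho_t\operatorname{avg}_i\|X_i\|^2+K\gamma_t.$$

In expectation the potentials telescope, and $\Phi_1/\gamma_0\le4D^2$. Thus (11) becomes

$$R_T\le\frac{L}{2\eta}\left[4D^2+K\Gamma+\sum_{t=1}^T\Big(3\rho_t-\frac{\mu\eta}{L}\Big)\mathbb E\operatorname{avg}_i\|X_i(t)\|^2\right]+\frac{\lambda LD(1+\Gamma)}{1-\lambda}.\tag{12}$$

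For (i), take $\mu=0$ and put $S=\sqrt{T+4}-2\le\sqrt T-1/2$. Then $\sum_t\rho_t=S$ and $\Gamma\le2S$. The bracket in (12) is at most $(13D^2+8\eta^2/p)\sqrt T$, and $1+\Gamma\le2\sqrt T$. This gives $R_T\le C\sqrt T$.

For (ii), $3\rho_t=3\rho\le\mu\eta/L$, so the sum in (12) is non-positive. Hence $R_T\le C(1+\Gamma)$, and $\Gamma\le\rho^{-1}\ln(1+T)$ by comparison with an integral. □

**Remark 1:** Against an adaptive adversary, the best decision in hindsight may be random. Suppose it satisfies Assumption 3 almost surely. The proof uses that $x^*$ is deterministic only to discard the mean of $2\langle\hat e-e,x^*-\bar x(1)\rangle$ in (10). By Cauchy–Schwarz and orthogonality of martingale increments, these terms, averaged over $i$ and summed over $t$, have expectation at most $2D\eta\sqrt{T/p}$. Theorem 1(i) therefore holds with the additional term $LD\sqrt{T/p}$.

It remains to remove $\eta$ from the tuning. As in adaptive step-size methods [17], the scale grows with the error observed so far.

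**Proof of Theorem 2:** Rescale so that $L=D=1$, and hence $\eta\le1$. Implied constants depend only on $p$ and $\lambda$.

By (6), $\sigma_i(t)\ge1$, so $\|e_i\|\le1$ and $\|\hat e_i\|\le1/p$. Since (3) and (5) take convex combinations, $\|G_i\|$ and $\|h_i\|$ never exceed $2+1/p$. It follows that $\Phi_t=O(1)$. Lemma 2 also gives $\sum_t\delta(\sigma(t))=O(\gamma T)=O(1/\gamma)$.

Let $s_t=\bar\sigma(t)$. Then $s_0=1$ and

$$s_t-s_{t-1}=\gamma\operatorname{avg}_i\|h_i(t)\|\ge0,\qquad \|s_te_i-g_i\|\le|s_t-\sigma_i(t)|.$$

Multiply (9) by $s_t/2$, drop $\|h\|^2$, and average over the agents. With (8), this yields

$$\operatorname{avg}_i\langle g_i,X_i\rangle\le\frac{s_t(\Phi_t-\mathbb E_t\Phi_{t+1})}{2\gamma}+\frac{(1-\eta s_t)(s_t-s_{t-1})}{\gamma}+O\big(\gamma s_t+\delta(\sigma(t))\big).$$

The number $s_t$ is known before the coordinates of round $t$ are sampled, so $\mathbb E_t$ can be removed after taking expectations. On every sample path, since $s_t$ is non-decreasing,

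$$\sum_ts_t(\Phi_t-\Phi_{t+1})\le s_T\max_t\Phi_t,\qquad \sum_ts_t(s_t-s_{t-1})\ge\frac{s_T^2-1}{2},\qquad \sum_t\gamma s_t\le\frac{s_T}{4\gamma}.$$

The first inequality is summation by parts. As $s_T\ge1\ge\eta$, there is therefore a constant $c=c(p,\lambda)$ such that

$$\mathbb E\sum_{t=1}^T\operatorname{avg}_i\langle g_i,X_i\rangle\le\frac1\gamma\,\mathbb E\Big[c\,s_T-\frac\eta2s_T^2\Big]\le\frac{c^2}{2\eta\gamma}=\frac{c^2\sqrt T}{\eta}.$$

Now apply (11) with $\mu=0$ and $\Gamma=\sqrt T/2$, and undo the scaling. □

## 6 Counterexamples

This section concerns the algorithm as published. Both examples also keep the minimisers of all partial sums a fixed distance from the boundary, so they satisfy the full interior assumption of [1].

**Example 1 (the step size).** The proof of [1, Theorem 2] relies on [1, Theorem 1], whose step size is at most $2/t$. Consider any algorithm with $\gamma_t\le2/t$ that updates $z_i$ and $x_i$ as in (3) and (4). The points $u_i(t)\in\mathcal M$ may be chosen by any randomised rule based on the losses up to time $t$.

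Let $\mathcal M=[-1,1]$ and $T=17k$. Give every agent the losses

$$f_t(x)=\begin{cases}x^2,&t\le16k,\\ x^2-17\varepsilon x,&16k<t\le17k.\end{cases}$$

The law of $\bar x(16k+1)$ does not depend on $\varepsilon$, so we can fix $\varepsilon\in\{-1,1\}$ with $\varepsilon\,\mathbb E\bar x(16k+1)\le0$. By symmetry, suppose $\varepsilon=1$. The losses are $2$-smooth, $2$-strongly convex and $19$-Lipschitz. Every partial sum has its minimiser in $[0,1/2]$, and $x^*=1/2$ has total loss $-T/4$.

For $t>16k$, we have $|\bar x(t+1)-\bar x(t)|\le2\gamma_t\le1/(4k)$. Hence $\mathbb E\bar x(16k+j)\le(j-1)/(4k)$, and the expected total loss is at least

$$-17\sum_{j=1}^k\frac{j-1}{4k}\ge-\frac T8.$$

Thus $R_T\ge T/8$, while all problem constants are independent of $T$. This contradicts [1, Theorem 2], whether that algorithm is run on the losses or on their surrogates. It also contradicts [1, Theorem 1], since the expected optimality gap of the average loss at time $T$ is $\mathbb E(\bar x(T)-1/2)^2\ge1/16$.

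**Example 2 (the aggregating step).** Changing the step size alone does not suffice. For $n=p=1$, the aggregating step of [1] returns the average of subgradients of the past losses at the current point. We adapt an example of Nesterov [18].

Let $\mathcal M$ be the unit disc, $x(1)=0$, and $f_t(x)=\|x-a\|_\infty$, where $a=(3/5,3/5)$ is an interior point. At each point, fix a subgradient that is a signed coordinate vector. Every linear optimisation then returns a signed coordinate vector, so the iterates stay in the unit $\ell_1$-ball. On that ball some coordinate is at most $1/2$, and hence $f_t\ge1/10$. Since $f_t(a)=0$, we get $R_T\ge T/10$ for all step sizes in $[0,1]$.

One error in the original argument is the passage from (77) to (79) in [1]. The surrogate regret equals the linearised regret *minus* $(L/D)\sum_t\|\bar x(t)-x^*\|^2$. An upper bound on the former therefore does not give the same upper bound on the latter.

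## 7 Conclusion

The regret theorem of [1] fails for the published algorithm, but its rate holds under its assumptions for the corrected iteration (3)–(5). In the expansion (10), the interior margin contributes $-2\eta\|h\|$, which cancels the error $2\|e\|\|h\|$ caused by the new subgradient. The remaining steps are those of distributed online gradient descent.
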